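# Feature suppression under anisotropy: Lower bounds for online SGD on quadratic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdogdu, Tong, Vural and Yu derived a scaling law in training time for quadratic networks on anisotropic Gaussian data. They left open how tuned stochastic gradient descent (SGD) compares with the lazy (NTK) regime at equal sample size $N$. We show that the lazy regime can be polynomially better when the effective dimension is bounded. Our results concern the iterates of single-sample SGD with centered predictions and Gaussian label noise.

We construct a teacher with one strong feature and $d-1$ weak features of variance $\sigma$ and strength $\lambda$. Suppose the initialization variance $v$ is small, and that $\sigma$ and the step sizes are polylogarithmically below $1/d$. Then the weak features need order $\sigma^{-3}\lambda^{-2}\log(1/v)$ samples to emerge, at any width and under any adaptive step-size rule. At width at least $d$, a constant step attains this order. In dimension two, the construction gives risk $\Omega(N^{-2/3})$, while lazy training achieves $O(\log N/N)$.

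For source and capacity exponents $\alpha>0$ and $\beta>1$, we show that the worst-case risk exponent is at most $\frac{2\alpha+2\beta-1}{2\alpha+3\beta}$. This holds for all deterministic schedules bounded by $N^{-1/(2\alpha+3\beta)}$ and all $v$ between $N^{-O(1)}$ and a small constant. Under the same step bound, lazy SGD attains the larger exponent $\frac{2\alpha+2\beta-1}{2\alpha+2\beta+1}$.

## 1 Introduction

Quadratic networks are among the few nonlinear models whose scaling laws can be derived rigorously [BEVW25]. Erdogdu, Tong, Vural and Yu [ETVY26] recently treated the anisotropic model

$$y=\sum_j\lambda_j\big(\langle\theta_j,x\rangle^2-\sigma_j\big)+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \Sigma\theta_j=\sigma_j\theta_j, \tag{1.1}$$

with $\lambda_j\asymp j^{-\alpha}$ and $\sigma_j\asymp j^{-\beta}$. Write $s=\alpha+\beta$. For a wide student and polylogarithmic training time $\eta N$, they show that the excess risk of online SGD decays as $(\eta N)^{-(2s-1)/(\alpha+2\beta)}$.

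When $\beta>1$, this exponent is larger than the exponent of $N$ for the NTK, which suggests an advantage for feature learning. However, one exponent measures training time and the other measures samples. Their Remark 2 leaves the comparison with *tuned* SGD open. This raises two questions.

> **Q1:** How many samples does SGD need to grow a weak feature when its step sizes are chosen optimally?
>
> **Q2:** Does the advantage over the lazy regime survive at equal sample size?

### 1.1 Our Contributions

We show that a feature which has already been learned uses the label noise to shrink the weaker ones. Table 1 summarizes the consequences.

1. On a two-scale instance, we determine up to a constant factor the optimal number of samples for the weak features to emerge (Theorem 1). The lower bound assumes small initialization and steps polylogarithmically below $1/d$. It covers every width and every adaptive rule, even one that knows the teacher.
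2. Over the source and capacity class, feature-learning SGD with steps at most $N^{-1/(2s+\beta)}$ has a strictly worse exponent than lazy SGD for all $\alpha>0$ and $\beta>1$ (Theorem 2). For $\beta\ge5/2$, a gap persists with steps as large as $1/\operatorname{polylog}N$.
3. On exact power laws, and under either initialization of [ETVY26], no constant step $\eta\le1$ keeps the risk at the NTK rate throughout the last $1\%$ of training (Theorem 3).

| Algorithm | Setting | Risk | Result |
|---|---|---|---|
| SGD, adaptive steps $\le1/\operatorname{polylog}N$ | an instance with $d=2$ | $\gtrsim N^{-2/3}$ | Corollary 1 |
| Lazy SGD | same instance | $\lesssim N^{-1}$ | Proposition 1 |
| SGD, schedule $\le N^{-1/(2s+\beta)}$ | worst case in the class | $\gtrsim N^{-\frac{2s-1}{2s+\beta}}$ | Theorem 2 |
| SGD, schedule $\le1/\operatorname{polylog}N$ | worst case in the class | $\gtrsim N^{-\frac{2s}{2s+\beta}}$ | Theorem 2 |
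| SGD, constant step $\le1$ | exact power law, maximum over the last $1\%$ | $\gtrsim N^{-\frac{2s-1}{3\alpha+4\beta-1}}$ | Theorem 3 |
| Lazy SGD | whole class | $\lesssim N^{-\frac{2s-1}{2s+1}}$ | Proposition 1 |

*Table 1: Excess risk after $N$ samples, for $\beta>1$ and up to logarithms. The theorems state the conditions on the initialization.*

### 1.2 Additional related works

**Scaling laws for feature learning.** Isotropic inputs are treated in [BEVW25, RNWL25], and population dynamics for anisotropic phase retrieval in [BLMI25]. For a *diagonal* quadratic parameterization with power-law data, SGD matches or improves on the linear model [DZZF25]. The obstruction found here comes from interactions between features in the full matrix parameterization.

**Label noise and collapse.** Label noise is known to penalize sharpness [BGVV20, DML21, LWA22] and to induce sparsity in diagonal models [PRF22]. Closest to our mechanism are [CKYG23] and [VSF24]. The first shows that noise can attract a diffusion model of SGD to simpler subnetworks. The second uses a determinant to prove rank loss for label-noise flow in linear networks. We borrow both the competition between drift and noise and the use of a determinant. Our contribution is a sample lower bound for the discrete algorithm, from random initialization and uniformly over step-size rules.

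**Lower bounds for SGD.** The bounds of [BAGJ21, BS26] reflect the difficulty of finding a direction in high dimension. Ours already applies when $d=2$.

**Comparison with [ETVY26].** Our results are consistent with their law in $\eta N$. They limit how far that law can be converted into a rate in $N$.

## 2 Background and Problem Setting

**Notation.** The constants $c,C>0$ may change between lines. They are absolute unless a statement fixes parameters $\alpha,\beta,A$ or $B$, on which they may then depend. A scalar added to a matrix stands for that multiple of the identity. We do not optimize numerical constants.

### 2.1 Student-teacher Setting

**Teacher network.** We work in the eigenbasis, so that $\Sigma=\operatorname{diag}(\sigma_j)$ and $\Lambda=\operatorname{diag}(\lambda_j)$. The noise $\varepsilon\sim\mathcal N(0,1)$ is independent of $x$.

**Student network.** For $W\in\mathbb R^{d\times r_s}$, put $G=WW^\top$. The prediction and the excess risk are

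$$\hat y=\langle G,xx^\top-\Sigma\rangle,\qquad \mathcal R=\|\Sigma^{1/2}(\Lambda-G)\Sigma^{1/2}\|_F^2 .$$

The entries of $W_0$ are i.i.d. $\mathcal N(0,v/r_s)$. Given a fresh sample with residual $\xi_n=y_n-\hat y_n$, the update is

$$W_{n+1}=(I+\eta_n\xi_nx_nx_n^\top)W_n. \tag{SGD}$$

Up to normalization, this is the centered recursion analyzed in [ETVY26, Appendix D and Remark 4], with $v=1/\rho_d$.

A *rule* chooses $\eta_n\in[0,\bar\eta]$ using the instance, $W_0$ and all earlier samples. A *schedule* is a deterministic sequence in $[0,\bar\eta]$.

## 3 Main Result: Lower bounds for tuned SGD

### 3.1 One strong feature and many weak ones

The *two-scale instance* $(p,\sigma,\lambda)$ has dimension $d=p+1$ and

$$\Sigma=\operatorname{diag}(1,\sigma I_p),\qquad\Lambda=\operatorname{diag}(1,\lambda I_p).$$

The Schur complement $S=G_{22}-G_{21}G_{12}/G_{11}$ is the part of the student that remains after the strong feature is removed. We say that the weak features are *on* if at least $0.9p$ eigenvalues of $S$ are at least $\lambda/2$. Otherwise they are *off*.

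**Theorem 1.** *Let $0<\lambda\le1/120$ and $0<v\le\min\{c,(\lambda/2)^{10}\}$. Put*

$$N_*=\frac{\log(1/v)}{\sigma^3\lambda^2},\qquad L=2\log(N_*/v),$$

*and assume $p(\sigma+\bar\eta)\le L^{-C}$.*

*(a) For every width and every rule, with probability at least $0.99$, at all times $n\le N_*/700$ the weak features are off and $\mathcal R_n\ge p\sigma^2\lambda^2/40$.*

*(b) If $r_s\ge d$ and $\eta_n\equiv\bar\eta=\sigma\lambda/360$, then with probability at least $0.99$ the weak features are on at some time $n\le CN_*$.*

Ignoring the weak features altogether costs risk $p\sigma^2\lambda^2$. Part (a) says that SGD pays a constant fraction of this cost. Taking $p=1$, $\lambda=1/120$, and $\sigma$ such that $N_*=700N$ gives the following.

**Corollary 1.** *Fix $A\ge1$. Let $N$ be large and $v\in[N^{-A},c]$. There is an instance with $d=2$ on which every width and every rule with $\bar\eta\le(\log N)^{-C}$ satisfy $\min_{n\le N}\mathcal R_n\ge cN^{-2/3}$ with probability at least $0.99$.*

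### 3.2 Scaling exponents

Let $\mathcal P(\alpha,\beta)$ be the class of instances (1.1), in any finite dimension, whose sequences $(\sigma_j)$ and $(\lambda_j)$ are nonincreasing and satisfy

$$\sigma_j\le j^{-\beta}\quad\text{(capacity)},\qquad 0\le\lambda_j\le\sigma_j^{\alpha/\beta}\quad\text{(source)}.$$

Equality in both conditions gives the exact power law.

**Theorem 2.** *Fix $\alpha>0$, $\beta>1$ and $A\ge1$. Let $N$ be large and put $k=N^{1/(2s+\beta)}$. For every width, every $v\in[N^{-A},c]$ and every schedule with $\bar\eta\le(\log N)^{-C}$, there is an instance in $\mathcal P(\alpha,\beta)$ on which*

$$\mathcal R_N\ge(\log N)^{-C}\min\{k,1/\bar\eta\}\,k^{-2s}$$

*with probability at least $0.99$. In particular, if $\bar\eta\le1/k$, the bound is $N^{-(2s-1)/(2s+\beta)}$ up to logarithms.*

The algorithm of [ETVY26] uses a constant step. In that case a more elementary argument applies to the exact power law itself.

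**Theorem 3.** *Fix $\alpha>0$, $\beta>1$ and $A\ge1$. Let $\sigma_j=j^{-\beta}$ and $\lambda_j=j^{-\alpha}$ for $j\le d$, where $N\le d\le N^A$. For every width, every constant step $\eta\in(0,1]$ and every $v\le1/d+\eta\log^AN$,*

$$\max_{0.99N\le n\le N}\mathcal R_n\ge(\log N)^{-C}N^{-\frac{2s-1}{3\alpha+4\beta-1}}$$

*with probability $1-o(1)$ as $N\to\infty$.*

**Remark 1.** The exponent in Theorem 3 is smaller than both $\frac{2s-1}{2s+1}$ and $\frac23$. It is therefore smaller than both NTK exponents for $\beta>1$ in [ETVY26, Theorem 2], including the saturated exponent $\frac{2\beta}{2\beta+1}$.

## 4 Lazy Regime

For comparison, we run online SGD on the centered NTK features and again use the last iterate. The predictor is $\langle\Theta,xx^\top-\Sigma\rangle$, and

$$\Theta_0=0,\qquad\Theta_{n+1}=\Theta_n+\eta_n\xi_n(x_nx_n^\top-\Sigma),\qquad\eta_n=t\gamma(1-\gamma)^n,\qquad\gamma=\frac{\log N}{N}.$$

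The next bound is a version of the standard analysis of geometrically decaying steps [GKKN19, WZB+22].

**Proposition 1.** *Fix $B\ge1$. Suppose $\|\Sigma\|_2,\|\Lambda\|_2\le1$, $\operatorname{tr}\Sigma\le B$, $N\ge3$ and $0<t\gamma\le c$. Then*

$$\mathbb E\mathcal R_N\le C\sum_j\sigma_j^2\lambda_j^2e^{-4t\sigma_j^2}+C\gamma\sum_{i,j}\min\{1,t\sigma_i\sigma_j\}.$$

*For $\beta>1$ and large $N$, the choice $t=N^{2\beta/(2s+1)}$ gives $\mathbb E\mathcal R_N\le CN^{-\frac{2s-1}{2s+1}}\log^2N$ uniformly over $\mathcal P(\alpha,\beta)$.*

**Remark 2.**

- This schedule has steps at most $N^{-(2\alpha+1)/(2s+1)}\log N\le1/k$. The two methods are thus separated under the same step bound.
- For steps up to $1/\operatorname{polylog}N$, Theorem 2 gives the exponent $\frac{2s}{2s+\beta}$. This is below the lazy exponent when $\beta(2s-1)>4s$, and in particular when $\beta\ge5/2$.
- On the instance of Corollary 1, the choice $t=\sigma^{-2}\log N$ gives risk $O(\log N/N)$.

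## 5 Overview of Proof Techniques

This section is informal. Write

$$G=\begin{pmatrix}g&gK^\top\\ gK&S+gKK^\top\end{pmatrix}. \tag{5.1}$$

Here $g$ is the size of the strong feature and $K$ is its tilt toward the weak directions. Such coordinates were used for deterministic matrix factorization in [MTT+24].

**Growth against damping.** The strong feature quickly reaches $g\approx1$. Afterwards, while $S\ll\lambda$, the mean change of $\log\det S$ in one step is about

$$4\eta p\sigma^2\lambda-2\eta^2p\sigma+4\eta\sigma\|K\|^2.$$

The first term is the signal. The second is damping by label noise, acting through the strong coordinate. The third is growth caused by the tilt. The tilt is itself driven by noise, and the third term has the same order as the second, so the constants matter.

**A budget for the tilt.** The drift of $\operatorname{tr}G_{22}$ is about $\eta^2p\sigma-4\eta\sigma\|K\|^2$. Hence the tilt can offset only half of the damping, however the steps vary. The net growth per feature and per sample is at most

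$$4\eta\sigma^2\lambda-\eta^2\sigma\le4\sigma^3\lambda^2 .$$

**From one direction to many.** A small determinant certifies only one missing feature. We use $\log\det(1+S/\mu)$ instead, whose damping is proportional to the number of eigenvalues above $\mu$. Once this number exceeds $0.7p$, the damping outweighs the entire tilt budget.

## 6 Conclusion

In anisotropic quadratic networks, a good exponent in training time need not give a good exponent in sample size. In our construction, small steps grow the weak features slowly, and larger steps let the strong feature suppress them.

**Limitations and future work.**

1. The instances in Corollary 1 and Theorem 2 depend on $N$, and those in Theorem 2 obey the power laws only as upper bounds. For the exact power law we treat only constant steps.
2. Theorem 1(b) shows that the emergence time is sharp, but it is not a risk upper bound. We do not claim that SGD attains the exponents in Theorems 2 and 3.
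3. We do not cover minibatches, iterate averaging, a trained bias, or steps above the stated bounds.

## A Preliminaries for Proofs

Let $\mathbb E_n$ denote expectation given $W_0$ and the samples before step $n$. Quantities determined by these are *predictable*. For an interval $J=[n_1,n_2)$, write $[F]_J=F(n_2)-F(n_1)$. We omit time indices inside sums. The two lemmas below are proved in Appendix E.

**Lemma 1.** *Fix $L\ge\max\{2,\log N\}$ and $\theta>0$, and let $b_n\ge0$ be predictable. Let $X_n$ depend on the past and on sample $n$. Suppose that either $|X_n|\le b_n$, or $X_n$ is a polynomial of degree at most $8$ in sample $n$ with $\mathbb E_nX_n^2\le b_n^2$. With probability at least $1-e^{-5L}$, for all $n<N$ and all intervals $J\subset[0,N)$,*

$$|X_n|\le L^Cb_n,\qquad\Big|\sum_J(X_n-\mathbb E_nX_n)\Big|\le L^C\Big(\theta\sum_Jb_n^2+\frac1\theta\Big).$$

For the two-scale instance, use the coordinates (5.1) and set

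$$U=\operatorname{tr}G_{22}=\operatorname{tr}S+g\|K\|^2,\qquad\tau=\sigma\|K\|^2,\qquad e=\eta\tau+\eta^2p\sigma.$$

For $\mu>0$, define

$$\Psi_\mu=\log\det(1+S/\mu),\qquad\psi_\mu=S(S+\mu)^{-1},\qquad F_\mu=\Psi_\mu+1.1U.$$

Also set $\Psi_0=\log\det S$ and $\psi_0=I$. The eigenvalues of $S$ are $\omega_1\ge\dots\ge\omega_p$.

**Lemma 2.** *Let $S^\circ$ be the leading principal block of $S_0$ of size $\min\{p,r_s-1\}$. With probability at least $0.995$,*

$$v/C\le g_0\le Cv,\qquad U_0\le Cpv,\qquad|\log\det(S^\circ/v)|\le Cp.$$

The main technical result is proved in Appendix C.

**Proposition 2.** *There are absolute constants $c,C_0$ such that the following holds. Let $\lambda\in[0,1]$, $v\le c$, $L\ge\log(N/v)$ and $\delta=L^{-C_0}$. Assume*

$$p(\sigma+\bar\eta)\le\delta^4,\qquad N\sigma^3\lambda^2\le L^2.$$

*Fix a rule, a matrix $W_0$ satisfying Lemma 2, and $\mu\in[0,1]$, where $\mu=0$ is allowed only if $r_s>p$. Let $n_0$ be the first time that $g>1-\delta$, capped at $N$. The following hold with probability at least $1-e^{-L}$.*

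*(i) We have $\sum_{n<n_0}\eta_n\le L/\delta$ and $U_{n_0}\le Cpv+1/L$. Moreover, $|\Psi_\mu(n)-\Psi_\mu(0)|\le1/L$ for $n\le n_0$.*

*(ii) For every interval $J\subset[n_0,N)$, with $\psi=\psi_\mu$ and $E_J=(1+\sum_Je)/L$,*

$$\Big|[\Psi_\mu]_J-\sum_J\Big\{4\eta\sigma^2\operatorname{tr}[\psi(\lambda-S)]+4\eta\sigma K^\top\psi K-\eta^2\sigma\operatorname{tr}[(2+S)\psi]\Big\}\Big|\le E_J, \tag{A.1}$$

$$[U]_J\le\sum_J\big\{\eta^2p\sigma-4\eta\tau+\eta p\sigma^2\lambda^2\big\}+E_J. \tag{A.2}$$

*(iii) Let $\mu>0$ and $n_0\le n\le N$, and put $Q_n=\sum_{n_0\le i<n}\eta_i^2$. Then*

$$F_\mu(n)\le F_\mu(n_0)+1.3p\sigma Q_n+66p\sigma^3\lambda^2n+3/L, \tag{A.3}$$

$$F_\mu(n)\le\max\big\{F_\mu(n_0)-0.1p\sigma Q_n,\ p(0.7\log(1/\mu)+9)\big\}+p+66p\sigma^3\lambda^2n. \tag{A.4}$$

## B Proofs for Main Results

We first record two deterministic facts about the two-scale instance.

The matrix $\Sigma^{1/2}G\Sigma^{1/2}$ equals $\operatorname{diag}(0,\sigma S)$ plus a positive semidefinite matrix of rank one. Its $(i+1)$-st largest eigenvalue is therefore at most $\sigma\omega_i$. By the Hoffman–Wielandt inequality,

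$$\text{off}\ \Longrightarrow\ \mathcal R\ge0.1p(\sigma\lambda/2)^2=p\sigma^2\lambda^2/40. \tag{B.1}$$

Directly from the definitions,

$$\text{on}\ \Longrightarrow\ \Psi_\mu\ge0.9p\log\big(1+\lambda/(2\mu)\big). \tag{B.2}$$

The right side of (B.2) is at least $0.81p\log(1/\mu)$ when $\mu\le(\lambda/2)^{10}$.

In B.1 and B.2 we work on the events of Lemma 2 and Proposition 2. Each case uses at most two values of $\mu$, so the failure probability is at most $0.005+2e^{-L}\le0.01$.

### B.1 Proof of Theorem 1

For $c$ small enough, Proposition 2 applies to every horizon $N\le CN_*$.

**(a)** Take $\mu=v$. Since $\Psi_v(0)\le U_0/v\le Cp$, part (i) gives $\Psi_v\le Cp$ up to time $n_0$, and $F_v(n_0)\le Cp$. By (A.4), for all $n\le N_*/700$,

$$\Psi_v(n)\le p\big((0.7+\tfrac{66}{700})\log(1/v)+C\big)<0.81p\log(1/v).$$

Now apply (B.2) and (B.1).

**(b)** Consider

$$V=2\Psi_\lambda-\Psi_0+p\log(\lambda/4)+2U=\sum_i\log\frac{(\omega_i+\lambda)^2}{4\lambda\omega_i}+2U\ge0.$$

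Lemma 2 and part (i) give $V(n_0)\le Cp\log(1/v)$ and $n_0\le L/(\delta\eta)\le N_*$.

The matrix $\chi=2\psi_\lambda-I=(S-\lambda)(S+\lambda)^{-1}$ satisfies $\chi\preceq I$ and $-\operatorname{tr}[(2+S)\chi]\le3p$. Combine (A.1) for $\mu=\lambda$ and $\mu=0$ with (A.2). Since $5E_J\le1+\sum_Je$, we obtain

$$[V]_J\le1+\sum_J\Big\{-4\eta\sigma^2\sum_i\frac{(\omega_i-\lambda)^2}{\omega_i+\lambda}+6\eta^2p\sigma+2\eta p\sigma^2\lambda^2\Big\}.$$

While the weak features are off, the inner sum is at least $p\lambda/60$. As $\eta=\sigma\lambda/360$ and $\lambda\le1/120$, each summand is then at most

$$-\eta p\sigma^2\lambda/30=-p\sigma^3\lambda^2/10800.$$

Since $V\ge0$, this can continue for at most $CN_*$ steps after $n_0$. ∎

### B.2 Proof of Theorem 2

Set

$$L=(A+1)\log N,\qquad p=\big\lfloor\min\{k-1,\ \delta^4/(2\bar\eta)\}\big\rfloor\ge1,\qquad Q=\sum_{n<N}\eta_n^2.$$

We use two-scale instances with $\sigma=\kappa^{-\beta}$ and $\lambda\in\{0,\kappa^{-\alpha}\}$, where $\kappa\in\{k,kL^3\}$. All of them belong to $\mathcal P(\alpha,\beta)$. Proposition 2 applies for large $N$, because $p\sigma\le k^{1-\beta}\le\delta^4/2$ and $N\sigma^3\lambda^2\le1$.

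It suffices to prove $\mathcal R_N\ge L^{-C}pk^{-2s}$. When $\lambda=\kappa^{-\alpha}$, this follows from (B.1) if the weak features are off at time $N$. If $r_s-1<0.9p$, they are always off, since $\operatorname{rank}S\le r_s-1$. So assume $r_s-1\ge0.9p$.

**Case 1: $k^{-\beta}Q\ge L^2$.** Take $\kappa=k$, $\lambda=k^{-\alpha}$ and $\mu=(\lambda/2)^{10}$. Part (i) and concavity of the logarithm give

$$F_\mu(n_0)\le p\log(1+Cv/\mu)+Cp\le CpL,\qquad\sigma Q_N\ge L^2-\bar\eta L/\delta\ge L^2-1.$$

The first entry of the maximum in (A.4) is therefore negative, and $\Psi_\mu(N)\le p(0.7\log(1/\mu)+76)$. Since $\mu\to0$, (B.2) shows that the weak features are off.

In the remaining cases $k^{-\beta}Q<L^2$. We take $\kappa=kL^3$, so that

$$\sigma Q\le1/L,\qquad N\sigma^3\kappa^{-2\alpha}\le1/L. \tag{B.3}$$

**Case 2: $v\le\kappa^{-\alpha}/L$.** Take $\mu=\lambda=\kappa^{-\alpha}$. Part (i) gives $F_\lambda(n_0)\le Cp/L$. By (A.3) and (B.3), $\Psi_\lambda(N)\le Cp/L<0.9p\log1.5$. By (B.2), the weak features are off.

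**Case 3: $v>\kappa^{-\alpha}/L$.** Take $\lambda=0$ and $\mu=\kappa^{-\alpha}/L^2$, so that $\mu<v/L$. We show that SGD fails to remove its initialization.

By Lemma 2, the eigenvalues $a_i$ of $S^\circ/v$ satisfy $\sum_i(a_i-\log a_i)\le Cp$. Every term is positive, so at most $Cp/\log L\le0.1p$ of the $a_i$ are below $1/L$. By interlacing, $S_0$ has at least $0.8p$ eigenvalues above $\mu$.

Let

$$H=\Psi_\mu-\Psi_{2\mu}=\sum_if(\omega_i),\qquad f(\omega)=\log\frac{1+\omega/\mu}{1+\omega/(2\mu)}.$$

The function $f$ is nonnegative and increasing, so $H(0)\ge0.8p\log(4/3)\ge0.23p$.

Since $U_N\ge0$, (A.2) and (B.3) give $\sum_{[n_0,N)}e\le Cp$. The matrix $\chi=\psi_\mu-\psi_{2\mu}$ satisfies $0\preceq\chi\preceq I$ and $S\chi\preceq\mu I$. Hence part (i) and (A.1) give

$$H(N)\ge0.23p-4p\sigma^2\mu\sum_{n<N}\eta_n-3p\sigma Q-Cp/L.$$

By Cauchy–Schwarz and (B.3), $\sigma^2\mu\sum\eta_n\le(N\sigma^3\mu^2\cdot\sigma Q)^{1/2}\le1/L$. Thus $H(N)\ge0.2p$. Since $f(\omega)\le\omega/(2\mu)$, we get $\operatorname{tr}S_N\ge0.4p\mu$. Finally,

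$$\mathcal R_N\ge\sigma^2\|G_{22}\|_F^2\ge\sigma^2(\operatorname{tr}S_N)^2/p\ge0.16p\sigma^2\mu^2\ge L^{-C}pk^{-2s}.\qquad∎$$

### B.3 Proof of Theorem 3

In this proof, let $k=N^{1/(3\alpha+4\beta-1)}$ and $L=A\log N$. Write $x=\Sigma^{1/2}z$, $M=\Sigma^{1/2}G\Sigma^{1/2}$ and $\Delta=\Sigma\Lambda-M$. A prime denotes the value after one step. Then

$$G_{jj}'-G_{jj}=2\eta\xi z_j(Mz)_j+\eta^2\xi^2x_j^2\,z^\top Mz. \tag{B.4}$$

**Small steps: $\eta\le k^{1-2s}/L$.** In this case

$$\eta N\le k^{\alpha+2\beta}/L,\qquad\eta^2N\le k^{1-\alpha},\qquad\eta^3N\le k^{2-3\alpha-2\beta}.$$

With probability $1-o(1)$, all the $G_{jj}(0)$ are at most $L^2v\le L^Ck^{1-2s}$. Stop the process when $\max_jG_{jj}>3$. Until then, $\operatorname{tr}M$ and $\mathcal R$ are bounded by $C$.

The first term of (B.4) has conditional mean $4\eta(\sigma_j^2\lambda_jG_{jj}-(M^2)_{jj})$ and conditional second moment at most $C\eta^2(M^2)_{jj}$. The second term has $L^2$ norm at most $C\eta^2\sigma_j$. Apply Lemma 1 with $\theta=1/(L^C\eta)$, take a union bound over $j$, and use $(M^2)_{jj}\ge\sigma_j^2G_{jj}^2$. On all intervals before the stopping time,

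$$[G_{jj}]_J\le\sum_J\big\{\eta\sigma_j^2G_{jj}(4\lambda_j-3G_{jj})+L^C\eta^2\sigma_j\big\}+L^C\eta. \tag{B.5}$$

When $G_{jj}\ge2$, the summand is at most $-4\eta\sigma_j^2+L^C\eta^2\sigma_j\le L^{2C}\eta^3$. Applying (B.5) from the last time that $G_{jj}<2$ gives $G_{jj}\le2+o(1)$. So the process is never stopped.

For $k\le j\le2k$, we have $4\sigma_j^2\lambda_j\eta N\le4/L$, and (B.5) gives

$$\max_{n\le N}G_{jj}\le\frac4L\max_{n\le N}G_{jj}+L^Ck^{1-s}.$$

Since $s-1>\alpha$, it follows that $G_{jj}\le\lambda_j/2$ throughout. Hence $\mathcal R_N\ge\sum_{k\le j\le2k}\sigma_j^2\lambda_j^2/4\ge ck^{1-2s}$.

**Large steps: $\eta>k^{1-2s}/L$.** Let $\varrho=\eta L^{-C_1}$, where $C_1$ is a large constant. For $j=1$, write the first term of (B.4) as $2\eta\varepsilon z_1^2+Y$, where

$$Y=2\eta\big[(\xi-\varepsilon)z_1^2-\xi z_1(\Delta z)_1\big].$$

If $\mathcal R_n\le\varrho$, then $\mathbb E_nY^2\le C\eta^2\varrho$ and $|G_{11}-1|\le\sqrt\varrho$. Apply Lemma 1 to $Y\mathbf 1\{\mathcal R_n\le\varrho\}$ with $\theta=\varrho^{-1/2}$, and work on the resulting event.

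Suppose that $\mathcal R_n\le\varrho$ throughout $[0.99N,N]$. The second term of (B.4) is nonnegative. So every interval $J$ of length $\ell=\lceil1/\eta\rceil$ in this range satisfies

$$Z_J:=2\eta\sum_J\varepsilon z_1^2\le2\sqrt\varrho+\Big|\sum_JY\Big|\le L^C\sqrt\varrho<\sqrt\eta.$$

However, $Z_J$ is symmetric, with variance $12\eta^2\ell\ge12\eta$ and bounded kurtosis. The Paley–Zygmund inequality gives $\mathbb P(Z_J\ge\sqrt\eta)\ge c$. Disjoint intervals give independent variables, and their number tends to infinity because $\ell\le2Lk^{2s-1}=o(N)$. The supposition therefore has probability $o(1)$. Since $\varrho\ge L^{-C}k^{1-2s}$, the theorem follows. ∎

## C SGD Analysis

We prove Proposition 2. Here $X=\tilde O(Y)$ means $|X|\le L^CY$, with $C$ absolute and independent of $C_0$. We take $C_0$ large. Since $v\le c$, we may assume that $L$ is large and $g_0\le1$.

Let $\mathcal T$ be the first time that $g>2$ or $U>L^3pg$, capped at $N$. All estimates below concern steps before $\mathcal T$, and we temporarily cap $n_0$ at $\mathcal T$. We prove them for the given $\mu$ and for $\mu=1$, and then show that $\mathcal T=N$.

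Lemma 1 is used a bounded number of times, on variables multiplied by the predictable indicator of the relevant time range. The total failure probability is at most $e^{-L}$.

### C.1 One-step identities

Write $x=(z,\zeta)$, with $z\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,\sigma I_p)$. Put

$$h=\eta\xi,\qquad u=z+K^\top\zeta,\qquad\tilde\zeta=\zeta-zK,\qquad m=\tilde\zeta^\top\psi\zeta.$$

Split $\xi=\xi_{\rm e}+\xi_{\rm o}$ and $m=m_{\rm e}-m_{\rm o}$ into parts that are even and odd in $\zeta$:

$$\xi_{\rm e}=\varepsilon+(1-g)(z^2-1)+\langle\lambda-G_{22},\zeta\zeta^\top-\sigma I\rangle,\qquad\xi_{\rm o}=-2gzK^\top\zeta,$$

$$m_{\rm e}=\zeta^\top\psi\zeta,\qquad m_{\rm o}=zK^\top\psi\zeta.$$

Before $\mathcal T$, we have $\tau=\tilde O(\delta^4)$ and $\operatorname{tr}S=\tilde O(pg)$. Lemma 1 then gives the following bounds.

- The variables $z$, $u$, $\varepsilon$ and $\xi$ are $\tilde O(1)$.
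- The variables $K^\top\zeta$, $\xi_{\rm o}$ and $m_{\rm o}$ are $\tilde O(\sqrt\tau)$.
- The variables $\|\zeta\|^2$, $m_{\rm e}$, $\zeta^\top S\zeta/g$ and the last term of $\xi_{\rm e}$ are $\tilde O(p\sigma)$.

Since $(Gx)_1=gu$ and $x^\top Gx=gu^2+\zeta^\top S\zeta$,

$$g'/g=(1+hzu)^2+h^2z^2\zeta^\top S\zeta/g. \tag{C.1}$$

Next, let $\Gamma=G+\operatorname{diag}(0,\mu I_p)$ and $\mathcal L=\begin{pmatrix}1&0\\K&I\end{pmatrix}$. Then

$$G=\mathcal L\operatorname{diag}(g,S)\mathcal L^\top,\qquad\Gamma=\mathcal L\operatorname{diag}(g,S+\mu)\mathcal L^\top,$$

while $\mathcal L^{-1}x=(z,\tilde\zeta)$ and $\mathcal L^\top x=(u,\zeta)$. The update

$$\Gamma'-\Gamma=h(xx^\top G+Gxx^\top)+h^2(x^\top Gx)xx^\top$$

has rank at most two. The matrix determinant lemma gives

$$\begin{aligned}\frac{\det\Gamma'}{\det\Gamma}&=(1+hx^\top\Gamma^{-1}Gx)^2+h^2(x^\top\Gamma^{-1}x)\,x^\top(G-G\Gamma^{-1}G)x\\&=(1+hzu+hm)^2+h^2m_{\rm e}\big(\mu z^2/g+\tilde\zeta^\top(1-\psi)\tilde\zeta\big).\end{aligned}$$

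Divide by (C.1), and use $\det\Gamma=g\det(S+\mu)$ and $S-\mu\psi=S\psi$. This yields the exact identity

$$e^{\Psi_\mu'-\Psi_\mu}=1+\frac g{g'}\Big[2hm(1+hzu)+h^2m^2+h^2m_{\rm e}\,\tilde\zeta^\top(1-\psi)\tilde\zeta-\frac{h^2z^2}g\zeta^\top S\psi\zeta\Big]. \tag{C.2}$$

Set $b=\eta(p\sigma+\sqrt\tau)$. Then $b=\tilde O(\delta^2\eta)$ and $b^2=\tilde O(\delta^4e)$. The two middle terms in the bracket are

$$\tilde O\big(\eta^2(p^2\sigma^2+p\tau)\big)=\tilde O(\delta^4e),$$

where we used $p\bar\eta\le\delta^4$. The whole bracket is $\tilde O(b)$, so

$$\Psi_\mu'-\Psi_\mu=\tilde O(\delta^2\eta). \tag{C.3}$$

### C.2 The strong feature

By (C.1), $\log(g'/g)=2hzu+\tilde O(\eta^2)$. Wick's formula gives $\mathbb E_n[2hzu]=4\eta(1-g-g\tau)$. Lemma 1 with $\theta=\delta^{-2}$ therefore yields, on every interval,

$$\Big|[\log g]_J-4\sum_J\eta(1-g)\Big|\le\frac\delta{10}\Big(1+\sum_J\eta\Big).$$

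This has two consequences.

- If $g\le1-\delta$ throughout $J$, then $[\log g]_J\ge3\delta\sum_J\eta-\delta/10$.
- If $g\ge1+\delta$ throughout $J$, then $[\log g]_J\le\delta/10$.

A single step changes $\log g$ by $\tilde O(\eta)\le\delta/10$. Apply these bounds to each excursion outside $(1-\delta,1+\delta)$. We find that $g\le1+2\delta$ up to time $\mathcal T$, and that $g\ge1-2\delta$ once it has exceeded $1-\delta$.

The first bound also gives $\sum_{n<n_0}\eta_n\le L/\delta$, and $g_i\le2g_n$ whenever $i\le n\le n_0$.

The quantity $\sqrt U$ is the Frobenius norm of the last $p$ rows of $W$. Hence

$$\sqrt{U'}-\sqrt U\le|h|\,\|\zeta\|\sqrt{x^\top Gx}=\tilde O(\eta\delta^2\sqrt g).$$

Summing gives $\sqrt{U_n}\le\sqrt{U_0}+\tilde O(\delta\sqrt{g_n})$ for $n\le n_0$. Thus $U_n\le2U_0+g_n/L^2\le Cpg_n$, and neither stopping condition is met up to time $n_0$. Summing (C.3) completes the proof of (i).

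### C.3 The weak features

From now on $n_0\le n<\mathcal T$. Then $g=1+O(\delta)$, $\xi=\varepsilon+\tilde O(\delta)$ and $u=z+\tilde O(\delta)$.

Put $q=h/(1+hzu)$. By (C.1), $g'/g=(1+hzu)^2+\tilde O(\eta^2p\sigma)$. Taking logarithms in (C.2) gives

$$\Psi_\mu'-\Psi_\mu=2qm_{\rm e}-2qm_{\rm o}-\eta^2\varepsilon^2z^2\zeta^\top S\psi\zeta+\tilde O(\delta e).$$

We expand $q$ differently in the first two terms. With $q_{\rm e}=\eta\xi_{\rm e}/(1+\eta\xi_{\rm e}z^2)$,

$$q=h-\eta^2\varepsilon^2z^2+\tilde O(\delta\eta^2)\qquad\text{and}\qquad q=q_{\rm e}+\eta\xi_{\rm o}+\tilde O(\eta^2\sqrt\tau).$$

Use the first expansion against $m_{\rm e}$ and the second against $m_{\rm o}$. This gives

$$\Psi_\mu'-\Psi_\mu=P-2q_{\rm e}m_{\rm o}+\tilde O(\delta e),$$

where

$$P=2hm_{\rm e}-2\eta\xi_{\rm o}m_{\rm o}-\eta^2\varepsilon^2z^2\zeta^\top(2+S)\psi\zeta.$$

The polynomial $P$ has conditional $L^2$ norm $\tilde O(b)$. By Wick's formula,

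$$\mathbb E_nP=4\eta\sigma^2\operatorname{tr}[\psi(\lambda-G_{22})]+4\eta\sigma gK^\top\psi K-\eta^2\sigma\operatorname{tr}[(2+S)\psi].$$

Replacing $G_{22}$ by $S$ and $g$ by $1$ changes this by $O(\delta\eta\tau)$.

The variable $q_{\rm e}m_{\rm o}$ is odd in $\zeta$. Truncate it symmetrically at $L^Cb$. The truncated variable has conditional mean zero, and the truncation is inactive on the event of C.1.

Apply Lemma 1 to $P$ and to this truncated variable, with $\theta=\delta^{-2}$. Since $b^2=\tilde O(\delta^4e)$, their fluctuations on $J$ are $\tilde O(\delta^2(1+\sum_Je))$. This proves (A.1).

Similarly,

$$\begin{aligned}U'-U&=2h\zeta^\top(gzK+G_{22}\zeta)+h^2\|\zeta\|^2x^\top Gx\\&=2h\zeta^\top(gzK+G_{22}\zeta)+\eta^2\varepsilon^2z^2\|\zeta\|^2+\tilde O(\delta e).\end{aligned}$$

The polynomial in the last line has $L^2$ norm $\tilde O(b)$ and conditional mean

$$-4\eta g^2\tau+4\eta\sigma^2\operatorname{tr}[G_{22}(\lambda-G_{22})]+\eta^2p\sigma.$$

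The trace is at most $p\lambda^2/4$. Another application of Lemma 1 gives (A.2).

### C.4 The potential

Let $\mu>0$, and add (A.1) to $1.1$ times (A.2). We use $\sigma K^\top\psi K\le\tau$, $2.1/L\le0.1$, and

$$5.1\eta\sigma^2\lambda\le0.1\eta^2\sigma+66\sigma^3\lambda^2.$$

The result is

$$[F_\mu]_J\le\frac3L+66p\sigma^3\lambda^2|J|+\sum_JD,\qquad D=\eta^2\sigma\big(1.3p-\operatorname{tr}[(2+S)\psi]\big)-0.3\eta\tau. \tag{C.4}$$

Since $D\le1.3\eta^2p\sigma$, this proves (A.3).

Call a time *low* if $\operatorname{tr}\psi\le0.7p$ and $U\le4p$. At any other time, one of the following holds:

- $\operatorname{tr}\psi>0.7p$;
- $\operatorname{tr}S>3p$, and then $\operatorname{tr}(S\psi)=\operatorname{tr}S-\mu\operatorname{tr}\psi>2p$;
- $g\|K\|^2>p$, and then $0.3\eta\tau\ge0.15\eta p\sigma\ge1.4\eta^2p\sigma$.

In each case $D\le-0.1\eta^2p\sigma$.

At a low time, we use the inequality

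$$\log(1+\omega/\mu)\le\frac\omega{\omega+\mu}\log(1/\mu)+\omega+0.4\qquad(\omega\ge0,\ 0<\mu\le1).$$

To verify it, split the logarithm with weights $\omega/(\omega+\mu)$ and $\mu/(\omega+\mu)$. Then use $\log(\mu+\omega)\le\omega$ and $\log(1+a)/(1+a)\le0.4$. Summing over the eigenvalues gives $F_\mu\le p(0.7\log(1/\mu)+9)$ at every low time.

If $[n_0,n)$ contains no low time, apply (C.4) to that interval. Otherwise apply it from the last low time, whose own step contributes $D\le p/2$. This proves (A.4).

Finally, take $\mu=1$. By (i), $F_1(n_0)\le2.1U_{n_0}\le Cp$. If $n_0<\mathcal T$, then (A.4) gives

$$U_n\le Cp+66pL^2<L^3pg_n\qquad(n_0\le n\le\mathcal T).$$

Together with C.2, this shows that neither stopping condition is ever met. Hence $\mathcal T=N$. ∎

## D Lazy Regime Analysis

*Proof of Proposition 1.* In the standard orthonormal basis of symmetric matrices, the coordinates of $xx^\top-\Sigma$ are uncorrelated. Their variances are $\nu=2\sigma_i\sigma_j$ for $i\le j$. Let $f$ be the corresponding coordinate of $\Lambda-\Theta$, so that $2\mathcal R=\sum\nu f^2$. Gaussian fourth-moment bounds give

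$$\mathbb Ef_{n+1}^2\le(1-2\eta_n\nu)\,\mathbb Ef_n^2+C\eta_n^2\nu(1+\mathbb E\mathcal R_n).$$

Suppose that $\mathbb E\mathcal R_i\le\mathcal R_0+1$ for all $i\le n$. The recursion gives $\mathbb Ef_{n+1}^2\le f_0^2+C\eta_0$, and so $\mathbb E\mathcal R_{n+1}\le\mathcal R_0+C\eta_0B^2\le\mathcal R_0+1$. By induction, $\mathbb E\mathcal R_n\le C$ for all $n$.

Put $a_n=t\nu(1-\gamma)^n$. Then $\eta_n\nu=\gamma a_n=a_n-a_{n+1}$, $a_N\le2$ and $2a_{n+1}\ge a_n$. Unrolling the recursion gives

$$\nu\,\mathbb Ef_N^2\le C\nu f_0^2e^{-2a_0}+C\gamma\sum_n(a_n-a_{n+1})a_ne^{-a_n}.$$

Since $ae^{-a}\le e^{-a/2}$, the sum is at most $\int_0^{a_0}e^{-a/2}\,da\le2\min\{1,a_0\}$. Summing over coordinates proves the first claim.

On $\mathcal P(\alpha,\beta)$, the $j$-th bias term is at most

$$\sigma_j^{2s/\beta}e^{-4t\sigma_j^2}\le C\min\{j^{-2s},t^{-s/\beta}\}.$$

These terms sum to at most $Ct^{-(2s-1)/(2\beta)}$. For $\beta>1$ and $t\ge2$, we also have $\sum_{i,j}\min\{1,t(ij)^{-\beta}\}\le Ct^{1/\beta}\log t$. Substituting $t=N^{2\beta/(2s+1)}$ proves the second claim. ∎

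## E Auxiliary Results

*Proof of Lemma 1.* Gaussian hypercontractivity states that a polynomial $X$ of degree at most $8$ satisfies $\|X\|_q\le q^4\|X\|_2$ for $q\ge2$. Take $q=10L$ and $B_n=3(10L)^4b_n$. In both cases of the lemma, the conditional probability that $|X_n|>B_n$ is at most $e^{-10L}$.

Let $\bar X_n=X_n\mathbf 1\{|X_n|\le B_n\}$. By Cauchy–Schwarz,

$$|\mathbb E_nX_n-\mathbb E_n\bar X_n|\le b_ne^{-5L}\le\theta b_n^2+e^{-10L}/\theta.$$

By Hoeffding's lemma, the process

$$\exp\Big(\pm\theta\sum(\bar X_n-\mathbb E_n\bar X_n)-\frac{\theta^2}2\sum B_n^2\Big)$$

is a supermartingale from any fixed starting time. For a fixed interval $J$, Markov's inequality therefore gives

$$\Big|\sum_J(\bar X_n-\mathbb E_n\bar X_n)\Big|\le\frac\theta2\sum_JB_n^2+\frac{10L}\theta$$

with probability at least $1-2e^{-10L}$. A union bound over the $N$ steps and at most $N^2$ intervals completes the proof. ∎

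*Proof of Lemma 2.* We have $g_0/v\sim\chi^2_{r_s}/r_s$ and $\mathbb EU_0=pv$. Moreover, $\sup_{m\ge1}\mathbb E|\log(\chi_m^2/m)|<\infty$.

Conditionally on the first row of $W_0$, the matrix $r_sS_0/v$ is standard Wishart with $r_s-1$ degrees of freedom. Let $p'=\min\{p,r_s-1\}$. By the Bartlett decomposition, $\det(S^\circ/v)$ has the law of $\prod_{i\le p'}(\chi^2_{r_s-i}/r_s)$. Since

$$\sum_{i\le p'}\log\frac{r_s}{r_s-i}\le\log\frac{(p'+1)^{p'}}{p'!}\le p',$$

we obtain $\mathbb E|\log\det(S^\circ/v)|\le Cp$. All three claims follow from Markov's inequality. ∎
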